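\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{What Anticipation Lets You Believe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goodman and Salow \cite{GS23} derive belief from the probabilities of the answers to a question. Their account violates a weak reflection principle, Anticipation: you can hold a belief while being sure to lose it whatever you discover next. We ask what it takes to avoid this. We consider all rules that turn credences over a finite question into consistent, deductively closed beliefs of probability at least $t>\frac12$, and that satisfy Anticipation for arbitrary evidence. Among the impartial ones, which rule out an answer only if they rule out all answers that are no more probable, we find the unique boldest. It believes just the consequences of those disjunctions of $k$ answers whose probability is at least $1-(1-t)2^{1-k}$. Without impartiality, we prove a sharp exponential bound on how improbable an answer must be to guarantee that it is ruled out. We then prove a dictatorship theorem. If a rule in our class goes beyond the evidence whenever every answer is sufficiently improbable, it must follow a fixed ranking of the answers, independent of the evidence. What it rules out lies in the bottom $1-t$ of the probability in that ranking, apart from a set whose probability is at most a constant times that of the likeliest answer.
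\end{abstract}

\section{Belief Rules}

Fix a finite set $Q$ (the \emph{question}) of $n\geq 2$ exclusive and exhaustive \emph{answers}. A \emph{credence} is a probability distribution $P$ on $Q$. We write $\supp P$ for the set of answers with positive probability, and $\|P\|=\max_x P(x)$ for the probability of a likeliest answer.

\begin{definition}
A \emph{belief rule} is a function $b$ assigning to each credence $P$ a non-empty set $b(P)\subseteq\supp P$.
\end{definition}

\noindent An agent with credence $P$ believes $A\subseteq Q$ just in case $b(P)\subseteq A$. Their beliefs are therefore consistent and deductively closed. We say that they \emph{leave open} the answers in $b(P)$ and \emph{rule out} those in $r(P)=Q\setminus b(P)$. No continuity or symmetry is built into the definition.

Throughout, we fix $t$ with $\frac12<t<1$ and put $\eps=1-t$. Here are two constraints that a rule might satisfy:
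\begin{itemize}
\item[] \textsc{threshold}: Whatever you believe has probability at least $t$.\\
\hspace*{1em}$P(b(P))\geq t$.
\item[] \textsc{impartiality}: If you rule out an answer, you rule out all that are no more probable.\\
\hspace*{1em}If $x\in r(P)$ and $P(y)\leq P(x)$, then $y\in r(P)$.
\end{itemize}
Goodman and Salow's rule \cite{GS23} is the boldest that satisfies both:
\[
b_{GS}(P)=\{x: P(\{y:P(y)>P(x)\})<t\}.
\]

Rules generate belief dynamics in the way described in \cite{GS23}. A \emph{finite structure} consists of a finite set $S$ of states, a prior giving each state positive probability, a family $\mathcal E$ of non-empty subsets of $S$ (the possible bodies of evidence), and a specification of the answer $[s]\in Q$ true in each state $s$. Conditioning on $E\in\mathcal E$ yields a credence $P_E$ on $Q$, and the states compatible with the agent's beliefs are
\[
B(E)=\{s\in E:[s]\in b(P_E)\}.
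\]
Evidence need not be a disjunction of answers. It can favor one answer over another without refuting either.

\section{Principles and Results}

Our topic is the following principle from \cite{GS23}:\footnote{Its two-cell case is `negation rationality' in the terminology of \cite{KLM90}, and `Anticipation' in that of Pearson \cite{Pearson25}, who argues against it. See also \cite{GS25}.}
\begin{itemize}
\item[$\Pi-$] Any inquiry has some outcome on which you keep all your beliefs.\\
\hspace*{1em}If $\Pi\subseteq\mathcal E$ partitions $E\in\mathcal E$, then $B(p)\subseteq B(E)$ for some $p\in\Pi$.
\end{itemize}
This asks much less than the AGM theory \cite{AGM85}, which has you keep your beliefs on \emph{every} outcome compatible with them. Goodman and Salow show that their rule validates $\Pi-$ given \textsc{orthogonality}, the condition that evidence never changes the odds between two answers it leaves unrefuted. They also show that $\Pi-$ can otherwise fail, for their rule and for Lin and Kelly's \cite{LK12}, and they argue that \textsc{orthogonality} cannot be assumed in general.

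Is this a defect of those two rules, which a better rule would avoid? To find out, we restate the principle as a constraint on rules:
\begin{itemize}
\item[] \textsc{anticipation}: What a mixture of two credences believes, one of them believes.\\
\hspace*{1em}If $P=\lambda P_1+(1-\lambda)P_2$ with $0<\lambda<1$, then $b(P_1)\subseteq b(P)$ or $b(P_2)\subseteq b(P)$.
\end{itemize}

\begin{proposition}\label{prop:convex}
For any belief rule, the following are equivalent: (i) $\Pi-$ holds in every finite structure; (ii) \textsc{anticipation} holds; (iii) for each $X\subseteq Q$, the credences that leave open some member of $X$ form a convex set.
\end{proposition}

An example adapted from \cite{GS23} gives a first indication of the cost:
\begin{quote}
\textbf{One Hundred Flips}\\
A fair coin is to be tossed a hundred times in full view. The question is how many heads there will be.
\end{quote}
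Assume \textsc{anticipation} and \textsc{impartiality}. We claim that when you have seen $j$ heads and $m$ tosses remain, you leave open every total from $j$ to $j+m$. This is clear for $m=0$. Suppose it holds for $m-1$. If the next toss is tails you will leave open $j$, and if it is heads you will leave open $j+m$. So you cannot now rule out both extremes. But no total between them is less probable than they are, so you rule out none. In particular, you may not start out believing that there will be at least one tail.

The two principles do not always force skepticism. We can say exactly how much they allow.

\begin{definition}
A non-empty $A\subseteq Q$ is \emph{admissible} for $P$ if $P(A)\geq 1-\eps\, 2^{1-|A|}$. The \emph{halving rule} $h$ assigns to $P$ the intersection of the sets admissible for $P$.
\end{definition}

\noindent Thus you may run a risk $\eps$ of error to believe a single answer, $\eps/2$ to believe a disjunction of two, $\eps/4$ for three, and so on. You then believe whatever follows from these disjunctions.

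Since \textsc{impartiality} might seem too strict about ties and near-ties, we also consider a weakening of it. For $K\geq1$, call $b$ \emph{$K$-impartial} if $x\in r(P)$ and $P(y)\leq P(x)/K$ together imply $y\in r(P)$.

\begin{theorem}\label{thm:halving}\leavevmode
\begin{enumerate}
\item[(a)] $h$ is a belief rule satisfying \textsc{threshold}, \textsc{impartiality} and \textsc{anticipation}, and $h(P)$ is itself admissible for $P$.
\item[(b)] If $b$ satisfies these three principles, then $h(P)\subseteq b(P)$ for every $P$. That is, $h$ believes everything that $b$ does.
\item[(c)] If $b$ satisfies \textsc{threshold} and \textsc{anticipation} and is $K$-impartial, then each $x\in r(P)$ lies outside some non-empty $A$ with $P(A)\geq 1-\eps\bigl(\frac{K}{K+1}\bigr)^{|A|-1}$.
\end{enumerate}
\end{theorem}

The factor of two arises as follows. Suppose you would have to leave $x$ open if it carried a certain amount of probability, and likewise for $y$ in its place. Divide that amount equally between them. By \textsc{anticipation} you must leave one of them open, and by \textsc{impartiality} you must leave both. The step can now be repeated with half the amount. The proof shows that mixtures of the credences produced in this way account for every case in which the halving rule leaves an answer open.

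Because (b) holds at each credence, it settles particular cases as well as worst cases. Here is a finite version of another example discussed in \cite{GS23}:
\begin{quote}
\textbf{Flipping for Heads}\\
A fair coin is tossed until heads appears or $N$ tosses have been made. The question is when, if at all, the first head comes.
\end{quote}

\begin{proposition}\label{prop:skeptic}
Suppose $b$ satisfies \textsc{threshold}, \textsc{impartiality} and \textsc{anticipation}. Then it initially rules out nothing in \textbf{Flipping for Heads}, for any $N$. Moreover, for every credence $P$,
\[
P(r(P))\leq \eps\,2^{\,1-t/\|P\|}.
\]
\end{proposition}

\noindent For instance, if $t=.99$ and no answer has probability above $.01$, the conjunction of your beliefs must have probability above $1-10^{-31}$.

One might hope to escape by letting belief depend on more than the probabilities of the answers, perhaps by letting one's standards vary with one's evidence. This does not help, provided enough bodies of evidence are possible.

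\begin{proposition}\label{prop:evidence}
Let $S=Q\times[0,1)$ with the uniform prior, and let $\mathcal E$ consist of the non-empty finite unions of sets $\{x\}\times[u,u')$. Assign to each $E\in\mathcal E$ any non-empty $\beta(E)\subseteq\supp P_E$ that satisfies \textsc{threshold} and \textsc{impartiality} relative to $P_E$. If $B(E)=\{(x,u)\in E:x\in\beta(E)\}$ satisfies $\Pi-$, then $h(P_E)\subseteq\beta(E)$ for every $E$.
\end{proposition}

Nor does the exponential factor disappear if we abandon \textsc{impartiality} altogether. Let
\[
\theta_x=\inf\{P(x):x\in b(P)\}.
\]
This measures how improbable $x$ must be to guarantee that $b$ rules it out.

\begin{theorem}\label{thm:guarantee}
Suppose $b$ satisfies \textsc{threshold} and \textsc{anticipation}. For each $k$ with $1\leq k<n$, fewer than $k$ answers have $\theta_x>\eps\,2^{1-k}$. In particular $\min_x\theta_x\leq\eps\,2^{2-n}$. The halving rule attains this last bound.
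\end{theorem}

\noindent By contrast, $b_{GS}$ rules out every answer of probability at most $\eps/n$. With $101$ answers and $t=.99$, that is roughly $10^{-4}$. A rule satisfying \textsc{threshold} and \textsc{anticipation} must sometimes leave open an answer of probability below $2\cdot10^{-32}$.

\section{Rankings}

Theorem~\ref{thm:guarantee} says that certain very improbable answers must sometimes be left open. It does not prevent a rule from always ruling out a substantial amount of probability. To do so, however, the rule has to take sides in fair lotteries:

\begin{proposition}\label{prop:lottery}
Suppose $b$ satisfies \textsc{anticipation}, and $b(P)=\supp P$ whenever $P$ is uniform on its support. Then $P(r(P))<\|P\|$ for every $P$.
\end{proposition}

\noindent So let us consider rules that are prepared to take sides. For a given $\eta>0$, we ask only the following of them:
\begin{itemize}
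\item[] $\eta$-\textsc{boldness}: If every answer is improbable enough, you believe something uncertain.\\
\hspace*{1em}If $\|P\|<\eta$, then $P(r(P))>0$.
\end{itemize}

One way to achieve this is to rank the answers in advance. Let $\prec$ be a linear order on $Q$, with $x\prec y$ read as `$x$ is less plausible than $y$'.

\begin{definition}
The \emph{ranking rule} for $\prec$ is $b_\prec(P)=\{x\in\supp P:P(\{y:y\succ x\})<t\}$.
\end{definition}

\noindent This is Goodman and Salow's definition with `more probable' replaced by `higher ranked'. Your credence determines how far up the ranking you go in discarding answers, but has no say in the order.

\begin{proposition}\label{prop:ranking}
Every ranking rule satisfies \textsc{threshold} and \textsc{anticipation}, and rules out a set of probability greater than $\eps-\|P\|$. Hence it satisfies $\eps$-\textsc{boldness}.
\end{proposition}

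This explains the role of \textsc{orthogonality} in \cite{GS23}. In a finite structure satisfying it, the surviving answers always stand in the order of their prior probabilities. If those probabilities are distinct, $b_{GS}$ coincides with a ranking rule throughout the structure.

We will show that bold rules can secure \textsc{anticipation} in essentially no other way. The key is that open convex sets of credences have a most agnostic member:

\begin{proposition}\label{prop:agnostic}
Suppose $b$ satisfies \textsc{threshold} and \textsc{anticipation}. Let $H$ be a non-empty convex set of credences, open relative to the set of all credences. Then there is a $P^*\in H$ such that $b(P)\subseteq b(P^*)$ for all $P\in H$.
\end{proposition}

\noindent This lets us exchange quantifiers. If every credence in $H$ rules out some answer, then some one answer is ruled out by every credence in $H$. We put that answer at the bottom of a ranking, and repeat. A further argument shows that the resulting ranking controls nearly everything that the rule discards.

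\begin{theorem}\label{thm:dictator}
Suppose $b$ satisfies \textsc{threshold}, \textsc{anticipation} and $\eta$-\textsc{boldness}. Then there is a linear order $\prec$ on $Q$ such that:
\begin{enumerate}
\item[(a)] whenever $\|P\|<\eta$, $b$ rules out the $\prec$-least member of $\supp P$;
\item[(b)] for every $P$, we have $P\bigl(b_\prec(P)\setminus b(P)\bigr)\leq(1+\eps/\eta)\,\|P\|$.
\end{enumerate}
Suppose in addition that, for some $\delta>0$, $P(r(P))\geq\delta$ whenever $\|P\|<\eta$. Then $\prec$ can be chosen so that also:
\begin{enumerate}
\item[(c)] whenever $\|P\|<\eta$, $b$ rules out every $x$ with $P(\{y:y\prec x\})<\delta$.
\end{enumerate}
\end{theorem}

A single order serves for all credences, and the constant in (b) does not depend on the number of answers. Under the additional hypothesis, and for $\|P\|<\eta$, the theorem confines the rule from both sides. It discards the bottom $\delta$ of the probability in the ranking. And it retains the top $t$, up to an error that vanishes with $\|P\|$.

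For example, suppose that $b$ satisfies \textsc{anticipation} and meets the threshold with at most one answer's worth to spare: $t\leq P(b(P))\leq t+\|P\|$ for all $P$. Then it is $\eps$-bold, so $P(b_\prec(P)\setminus b(P))\leq2\|P\|$. Since $P(b(P))-P(b_\prec(P))\leq\|P\|$, we also have $P(b(P)\setminus b_\prec(P))\leq3\|P\|$. So, at every credence, $b$ agrees with one fixed ranking rule outside a set of probability at most $5\|P\|$.

The ranking overrides even large differences in probability. Let $\eta=.01$, and let there be a million answers. Suppose that your evidence gives the bottom answer probability $.009$ and divides the rest equally. By (a) you rule out the bottom answer, although it is some nine thousand times as probable as any answer you leave open.

\section{Comparisons}

Earlier work bears on these results in two ways. Some of it studies the dynamics of particular rules, and some of it proves limitative results about all rules.

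\subsection{Particular Theories}

The closest precedents are the counterexamples to $\Pi-$ in \cite{GS23}, the further discussion in \cite{GS25}, and Pearson's case against Anticipation \cite{Pearson25}. Our opening argument about \textbf{One Hundred Flips} is in the same spirit, and the suggestion that the principle is in tension with ordinary inductive belief is not ours. What Theorems~\ref{thm:halving}--\ref{thm:dictator} add is an exact account of the boldest impartial theory that keeps it, a sharp bound for theories that need not be impartial, and a description of the bold theories that keep it.

Theorem~\ref{thm:halving} also limits attempts to repair the two rivals considered in \cite{GS23}. On Leitgeb's stability theory \cite{Leitgeb17}, each answer left open is more probable than all those ruled out put together. Any way of selecting a stable set is therefore impartial. If the selection satisfies \textsc{threshold} and \textsc{anticipation}, it is no bolder than the halving rule. Lin and Kelly's rule \cite{LK12} discards an answer when its probability is less than some fraction $\tau\in(0,1)$ of the largest. It is impartial but violates \textsc{threshold}. However, our proof of Theorem~\ref{thm:halving}(b) uses \textsc{threshold} only for credences supported on two answers, and there their rule satisfies it with $\eps=\tau/(1+\tau)$. So any impartial rule that agrees with theirs on such credences and satisfies \textsc{anticipation} is subject to the same bound.

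Mierzewski \cite{Mierzewski25} gives a representation theorem for the revision operators generated by the strongest-stable-set rule. He fixes a rule and identifies its dynamics, whereas we fix a dynamic principle and let the rule vary.

\subsection{Impossibility Results}

Lin and Kelly \cite{LK12} prove that no rule meeting their conditions of sensibleness makes AGM revision track conditioning. Their evidence consists of disjunctions of answers. In that setting $\Pi-$ is easy to satisfy, and $b_{GS}$ satisfies it. Our results show how demanding this small fragment of AGM becomes once evidence may cut across the question. They also suggest a new argument for part of the AGM picture. Plausibility orderings are usually obtained from strong revision postulates \cite{Grove88}. Theorem~\ref{thm:dictator} obtains one from $\Pi-$, \textsc{threshold} and \textsc{boldness}, although it is used to select an upper portion of the probability rather than the best remaining answers.

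Douven and Williamson \cite{DW06} generalize the lottery paradox to structural sufficient conditions for acceptance. Dietrich and List \cite{DL18} and Wang and Kim \cite{WK23} prove impossibility theorems for rules on which belief in a proposition depends only on credence in that proposition. We make no such independence assumption, and Theorems~\ref{thm:guarantee} and~\ref{thm:dictator} make no symmetry assumption. Like these authors, we do rely on deductive closure. A Lockean who believes exactly the propositions of probability at least $t$ is never sure to lose any given belief, but does not always believe the conjunction of their beliefs.

\section{Further work}

Two questions remain open here. The first is to classify the rules that satisfy \textsc{threshold} and \textsc{anticipation} but are neither impartial nor bold. Theorem~\ref{thm:guarantee} and Proposition~\ref{prop:agnostic} apply to them, but do not describe them completely.

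The second concerns continuous quantities. The error term in Theorem~\ref{thm:dictator} suggests an exact counterpart for credible regions: a procedure satisfying \textsc{anticipation}, whose regions always have probability between $t$ and $1-\delta$, should be bounded on both sides by quantiles of one fixed ordering of the parameter space. Our proof of Proposition~\ref{prop:agnostic} uses the finiteness of $Q$, and we have not proved this extension.

\appendix

\section{Proofs}

Given a rule $b$ and $X\subseteq Q$, let $N_X$ be the set of credences $P$ with $b(P)\cap X\neq\emptyset$. We write $N_x$ for $N_{\{x\}}$, so that $N_X=\bigcup_{x\in X}N_x$. Note that \textsc{threshold} puts $P$ in $N_X$ whenever $P(X)>\eps$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:convex}}]
(i)$\Rightarrow$(ii). Let $P=\lambda_1P_1+\lambda_2P_2$ with $\lambda_1,\lambda_2>0$. Take $S=\{(x,i):P_i(x)>0\}$. Give $(x,i)$ prior probability $\lambda_iP_i(x)$, and let $x$ be the answer true there. Let $E_i$ be the set of states with second coordinate $i$, and let $\mathcal E=\{S,E_1,E_2\}$. Then $P_S=P$ and $P_{E_i}=P_i$. By $\Pi-$, $B(E_i)\subseteq B(S)$ for some $i$. Since $b(P_i)\subseteq\supp P_i$, this gives $b(P_i)\subseteq b(P)$.

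(ii)$\Rightarrow$(iii). If $P_1,P_2\in N_X$ and $P$ is a mixture of them, then $b(P)$ includes some $b(P_i)$, and so meets $X$.

(iii)$\Rightarrow$(i). Let $\Pi$ partition $E$, and put $X=r(P_E)$. The credence $P_E$ is a mixture of the $P_p$ for $p\in\Pi$, and is not in $N_X$. So some $P_p$ is not in $N_X$. Hence $b(P_p)\subseteq b(P_E)$, and $B(p)\subseteq B(E)$.
\end{proof}

From now on we use \textsc{anticipation} in form (iii).

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:halving}}]
(a) The set $\supp P$ is admissible. We show that the intersection of two admissible sets $A,A'$ is admissible. This is trivial if one includes the other. Otherwise let $k=|A\cap A'|$, so that $|A|,|A'|\geq k+1$. Both sets have probability at least $t>\frac12$, so $k\geq1$. And
\[
1-P(A\cap A')\leq\eps\,2^{1-|A|}+\eps\,2^{1-|A'|}\leq\eps\,2^{1-k}.
\]
Thus $h(P)$ is the least admissible set. So $h$ is a belief rule and satisfies \textsc{threshold}.

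Suppose $x\notin h(P)$, $y\in h(P)$ and $P(y)\leq P(x)$. Replacing $y$ by $x$ in $h(P)$ gives an admissible set omitting $y$, which is impossible. So $h$ satisfies \textsc{impartiality}. Finally, if $P$ is a mixture of $P_1$ and $P_2$, then $P_i(h(P))\geq P(h(P))$ for some $i$. So $h(P)$ is admissible for $P_i$, and $h(P_i)\subseteq h(P)$.

(b) This is the case $K=1$ of (c).

(c) We use Shapley's theorem on the core of a convex game \cite{Shapley71}, in the following form. Let $v$ be a real function on the subsets of $Q$ with $v(\emptyset)=0$. Suppose that, for each $y$, the increment $v(Y\cup\{y\})-v(Y)$ is non-decreasing as $Y\subseteq Q\setminus\{y\}$ grows. Each enumeration $y_1,\dots,y_n$ of $Q$ determines a \emph{marginal vector}, which assigns $v(\{y_1,\dots,y_j\})-v(\{y_1,\dots,y_{j-1}\})$ to $y_j$. Then every vector $P$ with $P(Q)=v(Q)$ and $P(Y)\geq v(Y)$ for all $Y$ is a convex combination of marginal vectors.

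Put $\rho=K/(K+1)$. Suppose $x$ belongs to every non-empty $A$ with $P(A)\geq1-\eps\rho^{|A|-1}$. We must show that $P\in N_x$. Taking complements, $P(Y)>\eps\rho^{\,n-1-|Y|}$ whenever $x\in Y\subsetneq Q$. These are finitely many strict inequalities. So we can choose $\gamma\in(\eps,\frac12)$ such that, with
\[
c_m=\gamma\rho^{\,n-1-m}\quad(1\leq m<n),\qquad c_n=1,
\]
we have $P(Y)\geq c_{|Y|}$ whenever $x\in Y$. Let $d_j=c_j-c_{j-1}$ for $2\leq j\leq n$. Then $d_j=(1-\rho)c_j<\frac12$ for $j<n$, and $d_n=1-\gamma>\frac12$. So the $d_j$ are positive and increasing.

Define $v(Y)=c_{|Y|}$ if $x\in Y$, and $v(Y)=0$ otherwise. The increment from adding $x$ to $Y$ is $c_{|Y|+1}$. The increment from adding any other answer is $d_{|Y|+1}$ if $x\in Y$, and $0$ if not. All these are non-decreasing in $Y$, so $P$ is a convex combination of marginal vectors.

For $1\leq m\leq n$ and any distinct answers $y_m,\dots,y_n$, let $G_m(y_m,\dots,y_n)$ be the credence that gives $c_m$ to $y_m$, gives $d_j$ to $y_j$ for $j>m$, and vanishes elsewhere. The marginal vectors of $v$ are the credences of this form with $y_m=x$. Since $N_x$ is convex, it suffices to prove that
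\[
G_m(y_m,\dots,y_n)\in N_{y_m}\quad\text{for all $m$ and all distinct }y_m,\dots,y_n.
\]

We argue by downward induction on $m$. For $m=n$ the credence is concentrated on $y_n$. For $m=n-1$ it gives $y_{n-1}$ probability $\gamma>\eps$, so \textsc{threshold} applies. This is our only use of \textsc{threshold}. Now let $m\leq n-2$, and write $G=G_m(y_m,\dots,y_n)$ and $\bar y=(y_{m+2},\dots,y_n)$. Since $c_m=\rho c_{m+1}$ and $d_{m+1}=(1-\rho)c_{m+1}$,
\[
G=\rho\,G_{m+1}(y_m,\bar y)+(1-\rho)\,G_{m+1}(y_{m+1},\bar y).
\]
By the induction hypothesis both components lie in $N_{\{y_m,y_{m+1}\}}$, and so $G$ does too. But $G(y_{m+1})=G(y_m)/K$. If $y_m$ were ruled out at $G$, then by $K$-impartiality $y_{m+1}$ would be as well. Hence $G\in N_{y_m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:skeptic}}]
In \textbf{Flipping for Heads} the $N+1$ answers have probabilities $\frac12,\frac14,\dots,2^{-N},2^{-N}$. A set of $k\leq N$ answers has probability at most $1-2^{-k}$, which is less than $1-\eps\,2^{1-k}$. So $h(P)=Q$, and $b(P)=Q$ by Theorem~\ref{thm:halving}(b).

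For arbitrary $P$, the set $h(P)$ has probability at least $t$, so it has at least $t/\|P\|$ members. It is admissible and disjoint from $r(P)$, which gives the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:evidence}}]
For this proof, let $N_X$ be the set of credences $P$ such that $\beta(E)$ meets $X$ for \emph{every} $E$ with $P_E=P$. Clearly $N_x\subseteq N_X$ for $x\in X$.

Each $N_X$ is convex. For suppose $P_E=\lambda P_1+(1-\lambda)P_2$ with $P_1,P_2\in N_X$ and $0<\lambda<1$. For each $x\in\supp P_E$, put the initial fraction $\lambda P_1(x)/P_E(x)$ of $E\cap(\{x\}\times[0,1))$ into $E_1$, and the rest into $E_2$. Then $E_1,E_2\in\mathcal E$ partition $E$, and $P_{E_i}=P_i$. By $\Pi-$, $\beta(E)$ includes some $\beta(E_i)$, and so meets $X$.

The proof of Theorem~\ref{thm:halving}(c) with $K=1$ now applies, with \textsc{threshold} and \textsc{impartiality} invoked at each $E$ that has the credence in question. It shows that $P\in N_x$ whenever $x\in h(P)$.
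\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:guarantee}}]
Fix $Z\subseteq Q$ with $|Z|=k<n$. We show that $\theta_x\leq\eps\,2^{1-k}$ for some $x\in Z$, and may assume that $\theta_x>0$ for all $x\in Z$. For $x\in X\subseteq Z$, let
\[
u(x,X)=\inf\{P(x):P\in N_x\text{ and }P(X\setminus\{x\})=0\}.
\]
Then $u(x,\{x\})=\theta_x$, and $u(x,X)$ is non-decreasing in $X$. Also $u(x,Z)\leq\eps$ by \textsc{threshold}, since we may give $x$ any probability above $\eps$ and give the remainder to an answer outside $Z$.

We claim that, for distinct $x,y\in X$,
\begin{equation}\label{eq:quarter}
u(x,X\setminus\{y\})\;u(y,X\setminus\{x\})\leq\tfrac14\,u(x,X)\,u(y,X).
\end{equation}
Take any $P\in N_x$ vanishing on $X\setminus\{x\}$ and any $P'\in N_y$ vanishing on $X\setminus\{y\}$. Put
\[
\alpha=\frac{u(x,X\setminus\{y\})}{P(x)},\qquad\alpha'=\frac{u(y,X\setminus\{x\})}{P'(y)}.
\]
Both lie in $(0,1]$. If $\alpha+\alpha'>1$, choose $\lambda$ with $1-\alpha'<\lambda<\alpha$, and let $M=\lambda P+(1-\lambda)P'$. Then $M$ vanishes on $X\setminus\{x,y\}$, and
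\[
M(x)=\lambda P(x)<u(x,X\setminus\{y\}),\qquad M(y)=(1-\lambda)P'(y)<u(y,X\setminus\{x\}).
\]
So $M$ is in neither $N_x$ nor $N_y$, contradicting the convexity of $N_{\{x,y\}}$. Hence $\alpha+\alpha'\leq1$, and so $\alpha\alpha'\leq\frac14$. Taking infima over $P$ and $P'$ gives \eqref{eq:quarter}.

Let $\phi_j$ be the average of $\log_2u(x,X)$ over all pairs with $x\in X\subseteq Z$ and $|X|=j$. For $2\leq j\leq k$, choose uniformly a $j$-element $X\subseteq Z$ and an ordered pair of distinct $x,y\in X$. Each of $(x,X\setminus\{y\})$ and $(y,X\setminus\{x\})$ is then uniform among the pairs defining $\phi_{j-1}$. Taking logarithms in \eqref{eq:quarter} and averaging gives $\phi_{j-1}\leq\phi_j-1$. Hence $\phi_1\leq\log_2\eps-(k-1)$. As $\phi_1$ is the average of $\log_2\theta_x$ over $Z$, some $x\in Z$ is as required.

For the halving rule, $Q\setminus\{x\}$ is admissible whenever $P(x)\leq\eps\,2^{2-n}$. So it has $\theta_x\geq\eps\,2^{2-n}$ for every $x$.
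\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lottery}}]
Let $X=r(P)$ and suppose $P(X)\geq\|P\|$. For $x\in X$, let $P^x$ result from $P$ by moving all the probability of $X$ onto $x$. Then $x$ is a likeliest answer for $P^x$. Now $P^x$ is a mixture of the uniform distributions on the sets $\{y:P^x(y)\geq s\}$, where $s$ ranges over the positive values of $P^x$. Each of these sets contains $x$, so each of these distributions is in $N_x$. Hence $P^x\in N_x\subseteq N_X$. But $P=\sum_{x\in X}\frac{P(x)}{P(X)}P^x$, so $P\in N_X$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ranking}}]
Let $L$ be the largest initial segment of $\prec$, possibly empty, with $P(L)\leq\eps$. Then $b_\prec(P)=\supp P\setminus L$, which gives \textsc{threshold}. Adding the next answer to $L$ raises its probability above $\eps$, so $P(L)>\eps-\|P\|$. If $P$ is a proper mixture of $P_1$ and $P_2$, then $P_i(L)\leq\eps$ for some $i$. For that $i$, $b_\prec(P_i)\subseteq\supp P_i\setminus L\subseteq b_\prec(P)$.
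\end{proof}

For the last two proofs we drop normalization. For a non-zero vector $M\in\mathbb R^Q_{\geq0}$, put $b(M)=b(M/M(Q))$, and extend $r$ and $N_X$ accordingly. Given \textsc{anticipation}, each $N_X$ is closed under addition and under multiplication by positive scalars. Given \textsc{threshold}, it contains every $M$ with $M(X)>\eps M(Q)$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:agnostic}}]
Let $U_X$ be the interior of $N_X$ in $\mathbb R^Q$. It is convex and closed under positive scaling. Each $U_x$ is non-empty by \textsc{threshold}. Moreover $N_x+U_x\subseteq U_x$, since for $M\in N_x$ the set $M+U_x$ is open and included in $N_x$.

We first show that $U_x\cup U_y$ is convex for distinct $x,y$, by showing that it equals $U_{\{x,y\}}$. One inclusion is immediate. For the other, since $\eps<\frac12$ there is a strictly positive credence $V$ with $V(x),V(y)>\eps$. By \textsc{threshold}, $V\in U_x\cap U_y$. If $M\in U_{\{x,y\}}$, then $M-sV\in N_x\cup N_y$ for small $s>0$. Adding $sV$ back puts $M$ in $U_x\cup U_y$.

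Let $C$ be the set of positive multiples of members of $H$. It is convex and relatively open in $\mathbb R^Q_{\geq0}$. Let $A=\bigcup_{P\in H}b(P)$. For $x\in A$ the set $C$ meets $N_x$. By adding a small member of $U_x$, we see that it meets $U_x$.

We now show, by induction on the size of a non-empty $A'\subseteq A$, that $C$ meets $\bigcap_{x\in A'}U_x$.\footnote{This step is an elementary relative of the intersection theorems of Klee \cite{Klee51} and Berge \cite{Berge59} for convex sets with convex union.} Let $M_0\in C\cap\bigcap_{x\in A'}U_x$, let $z\in A\setminus A'$, and let $M_1\in C\cap U_z$. If $M_0\in U_z$ there is nothing to prove. Otherwise put $M_s=(1-s)M_0+sM_1$, which lies in $C$ for $s\in[0,1]$. As $U_z$ is open and convex, $\{s\in[0,1]:M_s\in U_z\}=(s_0,1]$ for some $s_0\in[0,1)$. For each $x\in A'$ the convex set $U_x\cup U_z$ contains $M_0$ and $M_1$, and hence $M_{s_0}$. So $M_{s_0}\in U_x$ for all $x\in A'$. These are finitely many open sets. For $s$ slightly above $s_0$, therefore, $M_s$ lies in all of them and in $U_z$.

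Taking $A'=A$ and normalizing gives $P^*\in H$ with $A\subseteq b(P^*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dictator}}]
We construct the order $x_1\prec\dots\prec x_n$ from the bottom. Suppose that $I=\{x_1,\dots,x_{k-1}\}$ has been chosen.

To obtain (a), let $H$ be the set of credences supported on $Q\setminus I$ with $\|P\|<\eta$. If $H$ is empty, choose any $x_k\notin I$. Otherwise $Q\setminus I$ has at least two members, by $\eta$-\textsc{boldness}. Apply Proposition~\ref{prop:agnostic} to the restriction of $b$ to credences on $Q\setminus I$, obtaining $P^*\in H$. By $\eta$-\textsc{boldness}, $P^*$ rules out some $x_k\notin I$. Every $P\in H$ then rules out $x_k$. Since $H$ contains every $P$ with $\|P\|<\eta$ whose support has least member $x_k$, this gives (a).

Under the additional hypothesis, use instead $H=\{P:\|P\|<\eta\text{ and }P(I)<\delta\}$. If $H$ is empty, choose any $x_k\notin I$. Otherwise take $P^*$ from Proposition~\ref{prop:agnostic}. Since $P^*(r(P^*))\geq\delta>P^*(I)$, we can choose $x_k\in r(P^*)\setminus I$. Every $P\in H$ rules out $x_k$. This gives (c), which implies (a).

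It remains to show that any order satisfying (a) satisfies (b). Fix $P$. Let $z$ be the least member of $b_\prec(P)$, and put
\[
L=\{y:y\preceq z\},\qquad W=r(P)\setminus L,\qquad T=Q\setminus(L\cup W).
\]
Then $P(L)>\eps$, and $b_\prec(P)\setminus b(P)\subseteq W\cup\{z\}$. So it suffices to prove $P(W)\leq\eps\|P\|/\eta$. Suppose not. We will remove all the probability outside $W$ in stages, while keeping $W$ ruled out.

List $L\cap\supp P$ as $y_1\prec\dots\prec y_m$. For $0\leq j\leq m$ let $L_j=\{y_{j+1},\dots,y_m\}$, and put
\[
M_j=P|_{L_j}+\frac{P(L_j)}{P(L)}\,P|_T+P|_W,
\]
where $P|_X$ agrees with $P$ on $X$ and vanishes elsewhere. We claim that $W\subseteq r(M_j)$ for all $j$. This holds for $M_0=P$.

Suppose it holds for $j-1$, where $1\leq j\leq m$. By \textsc{threshold}, $P(W)=M_{j-1}(W)\leq\eps M_{j-1}(Q)$. No coordinate of $M_{j-1}$ exceeds $\|P\|$, so
\[
\left\|\frac{M_{j-1}}{M_{j-1}(Q)}\right\|\leq\frac{\eps\|P\|}{P(W)}<\eta.
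\]
The least member of the support of $M_{j-1}$ is $y_j$, because $L$ is an initial segment. By (a), $M_{j-1}$ rules out $y_j$. Thus $M_{j-1}\notin N_X$, where $X=W\cup\{y_j\}$. Now consider
\[
D=M_{j-1}-M_j=P|_{\{y_j\}}+\frac{P(y_j)}{P(L)}\,P|_T.
\]
We have $D(Q)=P(y_j)\,\frac{P(L)+P(T)}{P(L)}\leq\frac{P(y_j)}{P(L)}$. Hence $D(y_j)\geq P(L)D(Q)>\eps D(Q)$, and $D\in N_X$. If $M_j$ were in $N_X$, then $M_{j-1}=M_j+D$ would be too. So $M_j\notin N_X$, and in particular $W\subseteq r(M_j)$.

This proves the claim. But $M_m=P|_W$ is non-zero and supported on $W$, so it cannot rule out all of $W$. This contradiction establishes (b).
\end{proof}

\end{document}
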